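# A Sharp Threshold for Approximate Marginal MAP in Bounded-Degree Pairwise Models of Logarithmic Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate marginal MAP inference in positive pairwise models with $n$ variables, fixed maximum degree $\Delta\ge3$ and a fixed bound $\theta$ on the strength of interactions. For binary models given with a clique tree of width at most $\log n$, the complexity changes at $\theta=1/(\Delta-1)$. Above this value, approximation is NP-hard. Below it, propagating sets of factors achieves any constant ratio in time $\exp\exp O(\sqrt{\log n\,\log\log n})$. Under the Exponential Time Hypothesis, this time is optimal up to the hidden constant.

## 1. Introduction

The marginal maximum a posteriori (MAP) problem asks for the most probable joint value of some variables of a graphical model after the others have been summed out. Pure summation and pure maximization both take time polynomial in the size of a clique tree. With boundedly many states per variable, both are therefore tractable up to logarithmic treewidth.

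Their combination is harder. It is NP-hard to approximate at bounded treewidth if variables may have many states (Park & Darwiche, 2004). When the width $w$ and the number of states $s$ are both bounded, de Campos (2011) gave a fully polynomial-time approximation scheme; see also de Campos (2020). The exponent of its running time grows like $s^w$, so the guarantee is doubly exponential in the width. Such a dependence is known to be necessary for related problems with two quantifiers, under the Exponential Time Hypothesis (Lampis & Mitsou, 2017).

Mauá & de Campos (2012) designed an anytime algorithm that propagates sets of factors along a clique tree. They reported that it degrades as the width grows, and suggested decomposing the factors over smaller domains as a remedy. They also asked how its complexity depends on the numerical parameters of the model.

For pure summation, the dependence on the parameters is well understood in two-state models. The uniqueness threshold of the infinite regular tree separates efficient approximation from hardness in the antiferromagnetic case (Weitz, 2006; Sly, 2010; Sly & Sun, 2014). These results do not settle our question. Their hard instances are ones on which summation is already intractable. Their algorithms localize the computation to a ball of logarithmic radius, which may contain polynomially many decision variables.

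In this paper we show that the same threshold governs marginal MAP on models where summation is easy. We consider positive pairwise models of degree at most $\Delta$ whose edge factors have strength (Birkhoff contraction coefficient) at most $\theta$. Here $\Delta\ge3$ and $0<\theta<1$ are fixed, and a clique tree is part of the input. We prove three results.

1. If $\theta<1/(\Delta-1)$, factor-set propagation with a greedy pruning rule finds a $(1+\varepsilon)$-approximation in time $\exp\exp O(\sqrt{\log(ns/\varepsilon)\log(ws)})$ times a polynomial in the input length (Theorem 2).
2. For every $\theta$, under the Exponential Time Hypothesis, this bound is optimal up to the hidden constant for binary models and constant $\varepsilon$. This holds at width $\log n$, and at width $\exp((\log n)^a)$ for each $0<a<1$ (Theorem 3).
3. If $\theta>1/(\Delta-1)$, it is NP-hard to find even a $2^{n^{1-\beta}}$-approximation in binary models of width $\log n$, for any fixed $0<\beta<1$ (Theorem 4).

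Under that hypothesis, the binary problem of width $\log n$ below the threshold is thus neither solvable in quasi-polynomial time nor NP-hard. We leave open the critical case $\theta=1/(\Delta-1)$.

The upper bound comes from a decomposition over small domains. Below the threshold, a message is almost determined by a few nearby decisions together with the low-order terms of the messages across a hierarchy of nested separators. Above the threshold, an error-correcting code can be embedded in the latent variables, and it carries high-order terms over long distances.

## 2. Notation

We write $[n]=\{1,\dots,n\}$ and $\exp\exp t=\exp(\exp t)$. Logarithms are natural unless a base is shown. Constants, including those hidden in asymptotic notation, may depend on $\Delta$ and $\theta$ and on the fixed exponents $a$ and $\beta$. For a set $A$ of vertices of a graph, $\partial A$ denotes the vertices outside $A$ that have a neighbor in $A$.

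A *factor* is a nonnegative function of some variables. For positive factors over the same variables, we use the divergence of Mauá & de Campos (2012),
$$\langle\mu,\nu\rangle=\max_{\mathbf x}\ \mu(\mathbf x)/\nu(\mathbf x).$$
The product $\langle\mu,\nu\rangle\langle\nu,\mu\rangle$ does not change if either factor is rescaled, or if both are multiplied by the same positive factor.

A *clique tree* of a graph is a rooted tree whose nodes $i$ carry vertex sets $\mathcal I_i$. Every edge lies in some $\mathcal I_i$, and the nodes containing any given vertex form a nonempty subtree. The *width* is $\max_i|\mathcal I_i|-1$.

ETH stands for the Exponential Time Hypothesis. We use it through one standard consequence: a maximum cut of a multigraph with $N$ edges cannot be found in time $2^{o(N)}$. This follows from sparsification (Impagliazzo et al., 2001) and the linear-size NP-hardness reduction through not-all-equal satisfiability (Papadimitriou, 1994).

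## 3. Pairwise Models

A *pairwise model* consists of a graph $G=([n],E)$, a variable with at most $s$ states for each vertex, and positive rational factors $\phi_v$ and $\phi_e$ for the vertices and edges. We assume $n,s\ge2$. The variables in a set $\mathcal D$ are *decisions* and the others are *latent*. Evidence is absorbed into the vertex factors.

For an assignment $\mathbf d$ to the decisions, let $Z_{\mathbf d}$ be the product of all factors, summed over the latent variables. Put $Z^*=\max_{\mathbf d}Z_{\mathbf d}$. An assignment is a *$\rho$-approximation* if $\rho Z_{\mathbf d}\ge Z^*$.

The *cross ratio* and the *strength* of an edge are
$$\kappa_e=\max_{a,a',b,b'}\frac{\phi_e(a,b)\,\phi_e(a',b')}{\phi_e(a,b')\,\phi_e(a',b)},\qquad \theta_e=\frac{\sqrt{\kappa_e}-1}{\sqrt{\kappa_e}+1}=\tanh\frac{\log\kappa_e}{4}.$$
The strength is the contraction coefficient of Birkhoff (1957). A *$(\Delta,\theta)$-model* is a pairwise model with all degrees at most $\Delta$ and all strengths at most $\theta$. Its vertex factors are otherwise unrestricted. We write $\kappa=((1+\theta)/(1-\theta))^2$ for the corresponding bound on cross ratios.

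**Example 1.** *For variables with values $\pm1$, the factor $1+\lambda xy$ has strength $|\lambda|$, and the Ising factor $\exp(Jxy)$ has strength $\tanh|J|$. For $\Delta=4$, the condition $\theta<1/(\Delta-1)$ reads $\kappa<4$.*

## 4. Propagating Sets

Suppose we are given a clique tree of width at most $w$, where $1\le w\le n$, and put $W=w+1$. By a standard transformation we may assume that it has $m=O(n)$ nodes, each with at most two children.

Let $S_i$ be the intersection of $\mathcal I_i$ with the set of its parent, with $S_i=\emptyset$ at the root. Let $U_i$ consist of the variables that occur in the subtree of $i$ but not in $S_i$. Assign each factor to the highest node that contains its variables. The factors assigned to the subtree of $i$ are then exactly those that mention a variable of $U_i$.

For an assignment $\mathbf d$ to $\mathcal D\cap U_i$, the *message* $\mu_i^{\mathbf d}$ is the product of these factors, evaluated at $\mathbf d$ and summed over the latent variables of $U_i$. It is a positive factor over $S_i$, and at the root it equals $Z_{\mathbf d}$.

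Algorithm 1 is the FACTOR-SET-ELIMINATION scheme of Mauá & de Campos (2012), except that pruning is controlled by a tolerance instead of a set size.

---

**Algorithm 1** GREEDY-SET-ELIMINATION

**Require:** a model, a clique tree, and a rational $0<\varepsilon\le1$
**Ensure:** a $(1+\varepsilon)$-approximation

1. Set $\xi=\varepsilon/(2m)$.
2. For each node $i$, children first:
   - Combine the factors assigned to $i$ with one member of $\mathcal L_j$ for each child $j$ and one assignment to $\mathcal D\cap(\mathcal I_i\setminus S_i)$, in all possible ways. Sum out the latent variables of $\mathcal I_i\setminus S_i$, and call the resulting set $\mathcal M_i$.
   - Sort $\mathcal M_i$ by nonincreasing sum of entries, and let $\mathcal L_i=\emptyset$.
   - In this order, add each $\mu$ to $\mathcal L_i$ unless $\langle\mu,\nu\rangle\le1+\xi$ for some $\nu$ already in $\mathcal L_i$.
3. Return the assignment that produced the largest number at the root.

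---

**Lemma 1.** *Algorithm 1 returns a $(1+\varepsilon)$-approximation. Moreover, distinct members $\mu,\nu$ of a set $\mathcal L_i$ satisfy $\langle\mu,\nu\rangle\langle\nu,\mu\rangle>1+\xi$.*

*Proof.* Every stored factor is the message of some assignment. Let $m_i$ be the size of the subtree of $i$. Sums and products preserve entrywise inequalities. So, by induction, each $\mu_i^{\mathbf d}$ is at most $(1+\xi)^{m_i}\nu$ for some $\nu\in\mathcal L_i$. The first claim follows because $(1+\xi)^m\le1+\varepsilon$.

If $\nu$ was stored before $\mu$, then $\langle\mu,\nu\rangle>1+\xi$. Also $\langle\nu,\mu\rangle\ge1$, since the entries of $\nu$ have at least as large a sum. □

## 5. Weak Interactions

Throughout this section, $\theta<1/(\Delta-1)$. We bound the size of $\mathcal L_i$ by showing that few messages are substantially different up to scale. The constructions below serve only the analysis.

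Choose a reference state $0$ for each variable, and define
$$J_e(a,b)=\log\frac{\phi_e(a,b)\,\phi_e(0,0)}{\phi_e(a,0)\,\phi_e(0,b)}.$$
This table vanishes when $a=0$ or $b=0$, and it satisfies
$$|J_e|\le\log\kappa,\qquad J_e(a,b)+J_e(a',b')-J_e(a,b')-J_e(a',b)\le\log\kappa. \tag{1}$$
The factor $\phi_e$ equals $\exp J_e$ times one-variable factors. Merge the latter into the vertex factors, and normalize these to distributions $p_v$.

Given $\mathbf d$, let $\mathbb E_A$ denote the operation that fixes the decisions in $A$ according to $\mathbf d$ and averages the latent variables in $A$ independently under the $p_v$. For complex $z$, put
$$F_A(\mathbf x_{\partial A};z)=\mathbb E_A\exp\Big(z\sum_{e\cap A\ne\emptyset}J_e\Big).$$
Then
$$\mu_i^{\mathbf d}=c_{\mathbf d}\cdot\nu_i\cdot F_{U_i}(\,\cdot\,;1), \tag{2}$$
where $c_{\mathbf d}>0$ is a number and $\nu_i$ is a positive factor that does not depend on $\mathbf d$.

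We will compare messages at very small $z$ and transfer the comparison to $z=1$ by analytic continuation. This use of a zero-free region follows Barvinok (2016).

### 5.1. Absence of Zeros

The next lemma is of a known type; Liu et al. (2019) treat the zero-field Ising model. We need arbitrary state spaces and vertex factors, so we include a proof. It uses the vertex-splitting recursion of Weitz (2006) and Gamarnik & Katz (2012).

**Lemma 2.** *There is a constant $0<\eta\le1$ such that no function $F_A(\mathbf x_{\partial A};\cdot)$ has a zero in $\Omega=\{z:\operatorname{dist}(z,[0,1])<\eta\}$.*

*Proof.* Let $\alpha>0$ be a small constant, put $\eta=\min\{1,\alpha^2/\log\kappa\}$, and fix $z\in\Omega$. Consider any graph of degree at most $\Delta$ whose edges carry tables satisfying (1). Each vertex is either pinned to a state or free with a positive distribution. Let $Z$ be the average of $\exp(z\sum_eJ_e)$, and let $Z_{v=a}$ be its value after pinning $v$ to $a$. We prove by induction on the number of free vertices that

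(i) $Z\ne0$;

(ii) for free $v$, the angle between $Z_{v=a}$ and $Z_{v=a'}$ is at most $\alpha\deg(v)/(\Delta-1)$.

With no free vertex, $Z$ is an exponential. Otherwise, the numbers $Z_{v=a}$ are nonzero by induction. Claim (ii) then implies (i), since $Z$ is a positive combination of numbers at pairwise angles at most $3\alpha/2$.

To prove (ii), replace $v$ by one pinned copy for each incident edge, and change the copies from $a$ to $a'$ one at a time. It suffices to show that each change turns the value by at most $\alpha/(\Delta-1)$. Let $u$ be the neighbor of the changed copy, and $J$ the table on their edge. If $u$ is pinned, the angle is at most $2\eta\log\kappa\le2\alpha^2$.

If $u$ is free, delete the copy and call the new average $Z'$. Now $u$ has degree at most $\Delta-1$. By induction, the numbers $Z'_{u=b}$ are nonzero and have arguments $\omega+\omega_b$ with $0\le\omega_b\le\alpha$. The value before the change is
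$$\sum_b p_u(b)\,Z'_{u=b}\exp(zJ(a,b)).$$
Let $\pi_a(b)$ be the modulus of the $b$-th term, normalized to sum to one. Since $|\operatorname{Im}z|\,|J|\le\alpha^2$, the sum has argument $\omega+\sum_b\pi_a(b)\omega_b+O(\alpha^2)$, with an absolute constant. The same holds for $a'$. The angle is therefore at most $\alpha$ times the total variation distance between $\pi_a$ and $\pi_{a'}$, plus $O(\alpha^2)$.

By (1), the ratio $\pi_a/\pi_{a'}$ lies in an interval $[l,Kl]$ with $K=\kappa^{1+\eta}$. It has mean one under $\pi_{a'}$. By convexity, the total variation distance is at most
$$\frac{(1-l)(Kl-1)}{(K-1)\,l}\le\frac{\sqrt K-1}{\sqrt K+1}\le\theta+\alpha^2 .$$
In both cases the angle is at most $\theta\alpha+O(\alpha^2)$. This is below $\alpha/(\Delta-1)$ when $\alpha$ is small. □

### 5.2. Nested Separators

Call a vertex set $A$ a *piece* if $|\partial A|\le6W$. Each $U_i$ is a piece, since $\partial U_i\subseteq S_i$. The following result divides a piece into a number of pieces that does not depend on the width, none of which touches the old boundary.

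**Lemma 3.** *There is a constant $c\ge2$ such that every piece $A$ can be partitioned into a set $Y_A$ with $|Y_A|\le cW$ and at most $c$ pieces $A_j$ with $\partial A_j\subseteq Y_A$.*

*Proof.* Start with the set $Y_A$ of the at most $6\Delta W$ vertices of $A$ adjacent to $\partial A$, and with the single part $A\setminus Y_A$. The boundary of this part lies in $Y_A$.

Suppose that a part $B$ has $b=|\partial B|>6W$. Since $G$ has treewidth less than $W$, its vertices can be partitioned into $V_1,Y,V_2$ so that $|Y|\le W$, no edge joins $V_1$ to $V_2$, and each $V_j$ contains at most $2b/3$ vertices of $\partial B$ (Cygan et al., 2015, Chapter 7). Move $B\cap Y$ into $Y_A$, and replace $B$ by $B\cap V_1$ and $B\cap V_2$.

The new boundaries lie in $Y_A$ and have size at most $2b/3+W\le5b/6$. The splitting therefore ends at depth at most $\lceil\log_{6/5}\Delta\rceil$. □

### 5.3. Counting Messages

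We can now bound the number of messages that pruning has to distinguish.

**Theorem 1.** *Fix $\Delta\ge3$ and $0<\theta<1/(\Delta-1)$. For every $(\Delta,\theta)$-model, node $i$ and $0<\xi\le1$, the assignments to $\mathcal D\cap U_i$ can be partitioned into*
$$\exp\exp O\Big(\sqrt{\log(ns/\xi)\,\log(ws)}\Big)$$
*classes such that the messages $\mu,\mu'$ of two assignments in one class satisfy $\langle\mu,\mu'\rangle\langle\mu',\mu\rangle\le1+\xi$.*

*Proof.* Let $C_0,C_1$ be large constants, and put
$$\zeta=\frac1{C_0ns^2},\quad L=\Big\lceil C_1\log\frac{ns}{\xi}\Big\rceil,\quad k=\Big\lceil\sqrt{L/\log(Ws)}\Big\rceil,\quad R=\Big\lceil\frac{2L}{k}\Big\rceil.$$

*Step 1: a norm.* A *monomial* of degree $q$ is a product of $q$ indicators $[x_v=a_v]$ of distinct variables, with every $a_v\ne0$. The monomials form a basis of the functions of the variables. For a series $f=\sum_{M,j}f_{M,j}\,Mz^j$, where $M$ ranges over monomials, define
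$$\|f\|_t=\sum_{M,j}|f_{M,j}|\,t^j .$$
This norm bounds $|f(\mathbf x;z)|$ for $|z|\le t$. It is submultiplicative, because a product of monomials is a monomial or zero. The operations $\mathbb E_A$ do not increase it. If $f$ contains no power of $z$ below $z^j$, then
$$\|f\|_{\zeta^2}\le\zeta^j\|f\|_\zeta. \tag{3}$$

For an edge set $E'$, the series $\exp(z\sum_{e\in E'}J_e)$ and its averages have $\zeta$-norm at most $\exp(\zeta s^2|E'|\log\kappa)$. Take $C_0\ge\Delta\log\kappa$. Then, for any family of such series on disjoint edge sets, the product of the $\zeta$-norms is at most $3$.

*Step 2: the classes.* Apply Lemma 3 to $U_i$, then to the resulting pieces, and so on to depth $R$. There are at most $c^R$ pieces of depth less than $R$. Put $P=L(6Ws)^{2k}$. For each such piece $A$, the *signature* of an assignment records

- the values of the decisions in $Y_A$, and
- the integers $\lfloor P\zeta^{j-L}(F_A)_{M,j}\rfloor$, for all $j<L$ and all monomials $M$ over $\partial A$ of degree at most $2k$.

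There are at most $P$ such integers per piece, and each takes at most $9P\zeta^{-L}$ values. The logarithm of the number of signatures is thus at most
$$c^R\big(cW\log s+P\log(9P\zeta^{-L})\big).$$
Both $R$ and $\log P$ are $O(\sqrt{L\log(Ws)})$, and $\log(1/\zeta)=O(L)$. Hence the number of signatures obeys the stated bound. The classes are the sets of assignments with equal signatures.

*Step 3: comparison near zero.* Take two assignments in one class, with functions $F_A$ and $F'_A$. Let $\mathrm{err}_r$ be the maximum of $\|F_A-F'_A\|_{\zeta^2}$ over pieces of depth $r$, or zero if there are none. Then $\mathrm{err}_R\le6$.

Let $A$ have depth $r<R$. We first consider the terms of $F_A-F'_A$ whose monomials have degree at most $2k$. By the signature, those with $j<L$ have total $\zeta^2$-norm at most $\zeta^L$. By (3), those with $j\ge L$ have total $\zeta^2$-norm at most $6\zeta^L$.

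For the remaining terms, let $K_A=\exp(z\sum J_e)$, where the sum runs over the edges that meet $A$ but no $A_j$. No edge meets two of the $A_j$, so
$$F_A=\mathbb E_{Y_A}\Big[K_A\prod_jF_{A_j}\Big].$$
The functions $F_{A_j}$ involve only variables of $Y_A$. Consequently, the part of $F_A$ of degree greater than $2k$ is exactly
$$\mathbb E_{Y_A}\Big[K_A^{>}\prod_jF_{A_j}\Big],$$
where $K_A^>$ collects the terms of $K_A$ that involve more than $2k$ variables of $\partial A$.

Each power of $z$ in $K_A$ introduces at most two variables. Thus (3) gives $\|K_A^>\|_{\zeta^2}\le3\zeta^k$. The two assignments agree on $Y_A$, so they have the same operation $\mathbb E_{Y_A}$. Replacing the $F_{A_j}$ by the $F'_{A_j}$ one at a time changes their product by at most $3c\,\mathrm{err}_{r+1}$ in $\zeta^2$-norm. If $C_0\ge(18c)^2$, we obtain
$$\mathrm{err}_r\le7\zeta^L+9c\,\zeta^k\,\mathrm{err}_{r+1}\le7\zeta^L+\tfrac12\zeta^{k/2}\,\mathrm{err}_{r+1}.$$
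Since $kR\ge2L$, it follows that
$$\|F_{U_i}-F'_{U_i}\|_{\zeta^2}\le14\zeta^L+6\zeta^{kR/2}\le20\zeta^L. \tag{4}$$

*Step 4: continuation.* Let $\psi$ map the unit disc conformally onto $\Omega$ with $\psi(0)=0$. Put $u_0=\psi^{-1}(1)$ and $\rho=(1+|u_0|)/2$; both are constants. Since $|\psi|<2$, the Schwarz lemma gives $|\psi(u)|\le2|u|$. In particular, $|u_0|\ge1/2$.

Fix the boundary values $\mathbf x$. By Lemma 2, there is an analytic function $h(u)=\log F_{U_i}(\mathbf x;\psi(u))$ on the disc with $h(0)=0$. Define $\tilde h$ in the same way from $F'_{U_i}$. Their real parts are at most $2|E|\log\kappa$. By the Borel–Carathéodory inequality, $|h-\tilde h|=O(n)$ on the circle $|u|=\rho$.

For $|u|\le\zeta^2/2$, inequality (3) shows that $F_{U_i}$ and $F'_{U_i}$ are within $3\zeta\le1/2$ of one. There, (4) gives $|h-\tilde h|\le40\zeta^L$. Hadamard's three-circle theorem now yields
$$|h(u_0)-\tilde h(u_0)|\le O(n)\,\zeta^{bL},\qquad b=\frac{\log(\rho/|u_0|)}{\log(2\rho/\zeta^2)}\ge\frac{c_1}{\log(1/\zeta)},$$
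for a constant $c_1>0$. The bound is $O(n)\exp(-c_1L)$, which is at most $\xi/4$ when $C_1$ is large.

This holds for every $\mathbf x$. By (2), $\langle\mu,\mu'\rangle\langle\mu',\mu\rangle\le\exp(\xi/2)\le1+\xi$. □

The running time of the algorithm follows.

**Theorem 2.** *Fix $\Delta\ge3$ and $0<\theta<1/(\Delta-1)$. Given a $(\Delta,\theta)$-model, a clique tree of width at most $w$, and $0<\varepsilon\le1$, Algorithm 1 finds a $(1+\varepsilon)$-approximation in time*
$$\exp\exp O\Big(\sqrt{\log(ns/\varepsilon)\,\log(ws)}\Big)$$
*times a polynomial in the input length.*

*Proof.* By Lemma 1, $\mathcal L_i$ contains at most one message from each class of Theorem 1. If there are at most $B$ classes at each node, then $|\mathcal M_i|\le s^WB^2$. All computed factors are exact messages, so their entries have polynomial bit length. The time is therefore polynomial in $B$, $s^W$ and the input length. Finally, $\xi=\Omega(\varepsilon/n)$ and $s^W\le\exp\exp\log(Ws)$, so $B$ and $s^W$ both obey the stated bound. □

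## 6. Carrying Parities

We turn to lower bounds. From now on, variables take the values $\pm1$, and $\theta_0\in(0,\theta]$ is a fixed rational. For a set $T$ of variables, put $\chi_T=\prod_{v\in T}x_v$. We call $1+\lambda\chi_T$ a *parity factor* with coefficient $\lambda$.

Weak parity factors can be simulated exactly by pairwise ones. The gadget below borrows its symmetry from the construction of Cai et al. (1992).

**Lemma 4.** *There is a rational constant $0<\tau\le\theta_0$ with the following property. If $|T|=q\ge1$ and $\lambda$ is rational with $|\lambda|\le\tau^q$, then $1+\lambda\chi_T$ is proportional to the marginal of a pairwise model with $O(q)$ new latent variables. The new variables have degree at most three, all strengths are at most $\theta_0$, and each variable of $T$ receives at most one edge.*

*Proof.* For $q\le2$, use the factor itself. Next we construct one parity factor on $x_1,x_2,x_3$. Let $\mathcal G$ be the group of the four vectors $g\in\{\pm1\}^3$ with $g_1g_2g_3=1$. Introduce variables $y_i$, $y_{i,a}$ and $c_g$, for $i\in[3]$, $a=\pm1$ and $g\in\mathcal G$, with factors
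$$1+t\,x_iy_i,\qquad1+t\,a\,y_iy_{i,a},\qquad1+t\,y_{i,g_i}c_g,\qquad1+c_g/2 .$$
Every new variable has degree three.

For $h\in\mathcal G$, the substitution $x_i\mapsto h_ix_i$, $y_i\mapsto h_iy_i$, $y_{i,a}\mapsto y_{i,h_ia}$, $c_g\mapsto c_{hg}$ permutes the factors. Their product, averaged uniformly over the new variables, is therefore invariant under $\mathcal G$. So it has the form $A(t)+B(t)x_1x_2x_3$, with $A(t)=1+O(t)$.

Expand the product of the edge factors. A term that contributes to $B$ must use, for each $i$, a path of three edges from $x_i$ to some $c_g$. Hence
$$B(t)=t^9\,\mathbb E\prod_{i=1}^3\sum_{g\in\mathcal G}g_ic_g+O(t^{10}),$$
where the $c_g$ are independent with mean $1/2$. Since $\sum_gg_i=0$, we may center the $c_g$. The expectation is then $4\,\mathbb E(c_g-1/2)^3=-3$. Fix a small rational $t\in(0,\theta_0]$ with $\tau_1=B(t)/A(t)\ne0$, and put $\tau=\min\{|\tau_1|,\theta_0\}$.

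Averaging $(1+\lambda_1\chi u)(1+\lambda_2u\chi')$ over a new variable $u$ gives $1+\lambda_1\lambda_2\chi\chi'$. For $q\ge3$, use this identity to chain $q-2$ of the gadgets and one edge with coefficient $\lambda/\tau_1^{q-2}$. That edge has strength at most $\tau^2\le\theta_0$. □

### 6.1. Carriers

Let the *sites* $1,\dots,2N$ be partitioned into $N$ pairs. A *carrier* for this pairing is a binary $(\Delta,\theta_0)$-model, all of whose variables are latent, together with disjoint nonempty sets $T_1,\dots,T_{2N}$ of variables of degree at most $\Delta-1$. Write $\chi_\ell=\chi_{T_\ell}$, and let $\mathbb E$ denote expectation in this model. A carrier of *order* $k$, *signal* $\gamma\in(0,1]$ and *width* $w$ must satisfy $|T_\ell|\le k$ and the following conditions.

- **(C1)** $\mathbb E\chi_\ell=0$, and $\mathbb E\chi_\ell\chi_{\ell'}=0$ for distinct sites that are not paired.
- **(C2)** $\mathbb E\chi_\ell\chi_{\ell'}\ge\gamma$ for paired sites.
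- **(C3)** The model comes with a binary clique tree of width at most $w$ having $2N$ leaves that contain $T_1,\dots,T_{2N}$, in this order from left to right.

Given a loopless multigraph with $N$ edges, we take the ends of its edges as sites and pair the two ends of each edge. We order the sites so that the ends at any one vertex are consecutive. The next result turns a carrier for this pairing into a marginal MAP instance.

**Lemma 5.** *Suppose we are given such a carrier with $n_0$ variables and rational signal, together with the correlations in (C2). In polynomial time we can construct a binary $(\Delta,\theta_0)$-model with $n_1=n_0+O(Nk)$ variables and a clique tree of width $O(w)$, such that every assignment with $Z_{\mathbf d}>Z^*/(1+g)$ gives a maximum cut. Here*
$$g=\sigma^2\gamma/2,\qquad\sigma=\gamma\tau^{k+1}/(32N^3).$$

*Proof.* Add a decision $d_\ell$ for each site. Join consecutive sites at the same vertex by the factor $1+\theta_0d_\ell d_{\ell+1}$. Using Lemma 4, add the factors $1+\sigma_\ell d_\ell\chi_\ell$, where for each pair $\ell<\ell'$ we set
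$$\sigma_\ell=\sigma,\qquad\sigma_{\ell'}=-\sigma\gamma/\mathbb E\chi_\ell\chi_{\ell'} .$$
All these coefficients have absolute value at most $\sigma$, and each decision has degree at most three.

In the clique tree, put $d_\ell$ in the leaf of $T_\ell$, together with the $O(w)$ variables of its gadget. To each internal node, add the first and the last decision below each of its children. This gives a clique tree of width $O(w)$.

Up to a constant, $Z_{\mathbf d}$ is the product of the factors between decisions and of
$$V(\mathbf d)=\mathbb E\prod_\ell(1+\sigma_\ell d_\ell\chi_\ell)=1-\sigma^2\gamma\sum_{\text{pairs}}d_\ell d_{\ell'}+\mathrm{rem}(\mathbf d).$$
Here we used (C1), and $\mathrm{rem}$ collects the terms of order three and higher. Thus $|\mathrm{rem}|\le(2N\sigma)^3\le\sigma^2\gamma/4$ and $|V-1|\le\theta_0/32$.

An assignment that is not constant on the sites of some vertex loses a factor of at least
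$$\frac{1+\theta_0}{1-\theta_0}\cdot\frac{1-\theta_0/32}{1+\theta_0/32}\ge1+\theta_0\ge1+g .$$
Any other assignment describes a cut, and the sum over pairs equals $N$ minus twice the size of that cut. If the cut is not maximum, $V(\mathbf d)$ falls short of the value of a maximum cut by at least $3\sigma^2\gamma/2$. Since $V\le2$, the loss is again at least $1+g$. □

As in Park & Darwiche (2004), we amplify the gap by repetition. Take $Q$ disjoint copies of this model, so that $n=Qn_1$ and the width is unchanged. If
$$Q>(n_1/g)^{1/\beta}, \tag{5}$$
then $(1+g)^Q\ge2^{gQ}>2^{n^{1-\beta}}$. Every $2^{n^{1-\beta}}$-approximation then gives a maximum cut in at least one copy.

### 6.2. A Matching Lower Bound

A forest is already a carrier. Its signal decays with the order, and balancing this decay against the width reproduces the exponent of Theorem 2.

**Theorem 3.** *Fix $\Delta\ge3$ and $\theta,\beta\in(0,1)$. Let $w(n)=\log n$, or let $w(n)=\exp((\log n)^a)$ for a fixed $0<a<1$. Under ETH, there is a constant $c_0>0$ such that no algorithm finds a $2^{n^{1-\beta}}$-approximation for binary $(\Delta,\theta)$-models, given with a clique tree of width at most $w(n)$, in time*
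$$\exp\exp\Big(c_0\sqrt{\log n\,\log w(n)}\Big)$$
*times a polynomial in the input length.*

*Proof.* Let $1\le k\le\log N$, $q=\lceil N^{1/k}\rceil$ and $h=\lceil\log_2 2N\rceil$. Take $kq$ disjoint complete binary trees of height $h$, with the factor $1+\theta_0xy$ on every edge. Since $\binom{kq}{k}\ge q^k\ge N$, we can give each pair its own set of $k$ trees. Let $T_\ell$ consist of the $\ell$-th leaves of the trees given to the pair of $\ell$.

Negating all variables of one tree preserves the distribution, which proves (C1). The trees are independent, and two leaves of one tree have correlation at least $\theta_0^{2h}$. So (C2) holds with $\gamma=\theta_0^{2hk}$. For (C3), use the binary tree itself, placing at each node all copies of that node and of its parent. The width is less than $2kq$.

Both $n_1$ and $1/g$ are $N^{O(k)}$. Hence (5) holds with $Q=N^{Ck}$ for every large constant $C$. The final model has width $O(kN^{1/k})$ and $\log n=\Theta(k\log N)$, and it is constructed in time $N^{O(k)}=2^{o(N)}$.

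For $w(n)=\log n$, choose $k=\lceil\log N/\log\log N\rceil$. The width is then $O(k\log N)$. For $w(n)=\exp((\log n)^a)$, choose $k=\lceil(\log N)^{(1-a)/(1+a)}\rceil$. The logarithm of the width is then $O((k\log N)^a)$. (If $a$ is not computable, run the reductions for all $k\le\log N$ with time limit $\exp(N^{2/3})$ and keep the best cut.)

In both cases the width is at most $w(n)$ once $C$ is large, and $\sqrt{\log n\log w(n)}=O(\log N)$. For small $c_0$, the supposed algorithm runs in time $\exp(\sqrt N)\,N^{O(k)}$. We would thus find a maximum cut in time $2^{o(N)}$, contradicting ETH. □

## 7. Strong Interactions

Now let $\theta>1/(\Delta-1)$, and choose $\theta_0>1/(\Delta-1)$. We construct a carrier of width $O(\log N)$ whose signal is only polynomially small.

### 7.1. Percolation

Consider a model made of parity factors with coefficients in $[0,1)$. Declare each factor *open* independently, with probability equal to its coefficient. Say that $\mathbf x$ *satisfies* a factor $1+\lambda\chi$ if $\chi(\mathbf x)=1$. A set $T$ is *forced* if $\chi_T(\mathbf x)=1$ for every $\mathbf x$ that satisfies all open factors.

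The following inequality is the usual comparison between the representation of Fortuin & Kasteleyn (1972) and independent percolation.

**Lemma 6.** *In such a model, $\mathbb E\chi_T\ge\Pr(T\text{ is forced})$.*

*Proof.* For a set $\omega$ of open factors, the assignments satisfying them form a group. Let $\Phi(\omega)$ be $2^{|\omega|}$ times its size. Opening one more factor at most halves the group, so $\Phi$ is nondecreasing.

The sum of $\chi_T$ over the group equals the size of the group if $T$ is forced, and zero otherwise. Writing each factor as $(1-\lambda)+\lambda(1+\chi)$ and expanding, we get
$$\mathbb E\chi_T=\mathbb E_\omega\big[\Phi\cdot[T\text{ is forced}]\big]\big/\mathbb E_\omega[\Phi].$$
Being forced is an increasing event, and increasing functions of independent bits are nonnegatively correlated (Harris, 1960). □

A *percolation* on a graph opens each edge independently with probability $\theta_0$. Its *core* is the largest open component, with ties broken by a fixed order of the vertices.

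We use Theorem 3.2 of Alon et al. (2004). It states that, along any sequence of $\Delta$-regular expanders whose girth tends to infinity, and for $\theta_0>1/(\Delta-1)$, the core contains a fixed positive fraction of the vertices with probability tending to one. Such sequences exist for every $\Delta\ge3$. Indeed, a large random regular graph is an expander with high probability, and it exceeds any fixed girth with probability bounded away from zero.

As in the reductions of Sly (2010), a graph of constant size will act as one reliable variable with many attachment points.

**Lemma 7.** *Fix integers $K\ge r\ge1$ and reals $p,\rho\in(0,1)$. There are an integer $M$ and a connected graph $\Gamma$ of degree at most $\Delta$, with distinct vertices $v(a,j)$ of degree $\Delta-1$ for $a\in[K]$ and $j\in[M]$, such that the following holds.*

*Take any $q\le r$ distinct indices $a_1,\dots,a_q$. Take $q$ percolations on $\Gamma$ and $M$ coins with heads probability $p$, all independent. With probability at least $1-\rho$, there is a $j$ such that coin $j$ shows heads and, for every $i$, the vertex $v(a_i,j)$ lies in the core of the $i$-th percolation.*

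*Proof.* Take $r$ independent percolations on a large member of an expander sequence as above. With probability $1-o(1)$, each core contains a constant fraction of the vertices. Each core also misses a constant fraction, namely the isolated vertices. By expansion, a constant fraction of the edges leave each core, and these edges are closed in the corresponding percolation.

A *dart* is a vertex together with an incident edge. Call it *vacant* if its edge is closed in all $r$ percolations. By independence and the law of large numbers, there is a $c_2>0$ for which the following holds with probability $1-o(1)$: for every $i$, at least a fraction $c_2$ of all darts are vacant and have their vertex in the $i$-th core.

Choose $KM$ darts independently and uniformly, indexed by $(a,j)$. Let $v(a,j)$ be their vertices, and obtain $\Gamma$ by deleting their edges. Condition on the event that all chosen darts are vacant. Its probability is at least $(1-\theta_0)^{rKM}$. So, for fixed $M$, events of probability $o(1)$ keep probability $o(1)$. In particular, the chosen edges are pairwise vertex-disjoint with probability $1-o(1)$.

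Under this conditioning and given the percolations, the darts are independent and uniform among the vacant ones. The event in the statement therefore fails, for a given tuple of indices, with probability at most $(1-pc_2^r)^M+o(1)$. Under the same conditioning and given the darts, the percolations are independent percolations on $\Gamma$.

There are at most $rK^r$ tuples. Choose $M$ with $rK^r(1-pc_2^r)^M<\rho/2$, and then choose the expander large. By averaging, some choice of darts has vertex-disjoint edges and failure probability at most $\rho$ for every tuple.

It remains to show that $\Gamma$ is connected. Otherwise, at most $KM$ edges of the expander leave the smallest component of $\Gamma$. This component has bounded size by expansion, so it induces a forest in the expander when the girth is large. One of its vertices has then lost at least $\Delta-1\ge2$ edges, which contradicts disjointness. □

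### 7.2. A Coded Carrier

We use the expander codes of Sipser & Spielman (1996) in the following form. There is an absolute constant $r\ge2$ such that, for every $k$, one can construct in time polynomial in $k$ a binary linear code of length $b=O(k)$, dimension at least $k$ and minimum distance at least $k$. Its parity-check matrix $H$ has no zero row and at most $r$ ones in each row and column.

The carrier stores one codeword at every site. The argument that small clusters of faults cannot change the codeword is due to Kovalev & Pryadko (2012).

**Lemma 8.** *Let $\theta_0>1/(\Delta-1)$. For all large $N$ and every pairing, a carrier of order $O(\log N)$, width $O(\log N)$ and signal $N^{-O(1)}$ can be constructed in time polynomial in $N$.*

*Proof.* Take the code above with $k=\lceil\log_2(N+1)\rceil$. Put $D=r(r+1)$ and $p=\tau^r$. Let $\Gamma$ and $M$ be given by Lemma 7 for $K=r(r+2)+1$ and $\rho=(24D)^{-(D+1)}$. They do not depend on $N$.

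*Construction.* For each $j\in[b]$ and $t\in[2N]$, create a *cell* $(j,t)$. This is a copy of $\Gamma$ with the factor $1+\theta_0xy$ on each edge. The cells with a common $t$ form a *layer*. We consider two kinds of *constraints*, each of which is a set of at most $r$ cells:

- a *link* consists of $(j,t)$ and $(j,t+1)$;
- a *check* consists of the cells of one layer that are selected by one row of $H$.

Each cell belongs to at most $r+2$ constraints.

Identify all but one of the indices in $[K]$ with $[r]\times[r+2]$. If a cell is the $i$-th member of its $i'$-th constraint, it uses the index $(i,i')$ for that constraint. The indices used by one constraint are then distinct, and so are the indices used by one cell.

For each constraint and each $l\in[M]$, add a parity factor with coefficient $p$. It contains the vertex $v(a,l)$ of each cell of the constraint, where $a$ is the index that the cell uses for it. Every vertex lies in at most one such factor. Lemma 4 therefore converts the construction into a $(\Delta,\theta_0)$-model with the same distribution on the cells. We analyze the model before this conversion.

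Choose $k$ coordinates on which the codewords take all $2^k$ patterns. Give each pair of sites its own nonempty subset of these coordinates. For each coordinate $j$ in the subset of the pair of $\ell$, put into $T_\ell$ one vertex of cell $(j,\ell)$ that has the unused index.

*Conditions (C1) and (C3).* Given a codeword, negate all cells $(j,t)$ with $j$ in its support. This preserves every factor. For each nonempty subset of the chosen coordinates, some codeword has odd weight on it. Applying this to the subset of one pair, or to the symmetric difference of two such subsets, proves (C1).

For (C3), take a path whose nodes contain two consecutive layers and the variables of their gadgets, and attach one leaf for each site. The width is $O(k)$.

*Condition (C2).* Fix a pair $\ell<\ell'$ and open the factors as in Lemma 6. Call a constraint *intact* if one of its $M$ factors is open and has all its variables in the cores of their cells. Otherwise call it *broken*.

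By Lemma 7, a constraint is broken with probability at most $\rho$. Constraints with no cells in common are broken independently, and each constraint shares cells with at most $D$ others. Any $k$ given constraints are therefore all broken with probability at most $\rho^{k/(D+1)}=(24D)^{-k}$.

Let $\mathcal O$ be the event that all cell edges and all check factors in layers $\ell$ and $\ell'$ are open. It has probability at least $p^{O(k)}=N^{-O(1)}$. On $\mathcal O$, the cores in these two layers are the whole cells, because $\Gamma$ is connected. Thus opening these factors breaks no intact constraint, and the preceding bound also holds conditionally on $\mathcal O$. Moreover, on $\mathcal O$ the checks of both layers are intact.

For a row of $H$ and a layer $t<2N$, form a *block* from the checks of this row in layers $t$ and $t+1$ and the links that join their cells. Call two constraints *adjacent* if they lie in a common block. This graph has $O(Nk)$ vertices and degree at most $D$, so it has at most $O(Nk)(3D)^k$ connected sets of size $k$. Conditionally on $\mathcal O$, the probability that one of these sets is entirely broken is at most $O(Nk)\,8^{-k}\le1/2$.

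Suppose that $\mathcal O$ holds and that no such set is entirely broken. Let $\mathbf x$ satisfy all open factors. It is constant on each core; write $(-1)^{y_{j,t}}$ for its value on the core of cell $(j,t)$. Call a constraint *violated* if the bits $y$ of its cells have odd sum. Violated constraints are broken, so they form connected components of size less than $k$.

Within a block, each cell occurs twice. Hence each block contains an even number of violated constraints, and these all lie in one component. Fix a component. For each $j$, let $c_j$ be the parity of the number of its links that have coordinate $j$ and lie between layers $\ell$ and $\ell'$.

For a row of $H$, count the members of the component in the blocks with $\ell\le t<\ell'$, and add these counts modulo two. The total is zero. The checks in intermediate layers are counted twice, and those in layers $\ell$ and $\ell'$ are not violated. Only the links remain, so $Hc=0$. Since $c$ has weight less than $k$, it is zero.

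Summing over the components gives $y_{j,\ell}=y_{j,\ell'}$ for every $j$. In these two layers the cores are the whole cells, so $\chi_\ell(\mathbf x)\chi_{\ell'}(\mathbf x)=1$. Thus $T_\ell\cup T_{\ell'}$ is forced, and Lemma 6 gives
$$\mathbb E\chi_\ell\chi_{\ell'}\ge\Pr(\mathcal O)/2\ge N^{-O(1)}. \qquad\square$$

With this carrier, the reduction of Section 6.1 takes polynomial time.

**Theorem 4.** *Fix $\Delta\ge3$, $1/(\Delta-1)<\theta<1$ and $0<\beta<1$. It is NP-hard to find a $2^{n^{1-\beta}}$-approximation for binary $(\Delta,\theta)$-models given with a clique tree of width at most $\log n$. Under ETH, this task requires time $\exp(n^{\Omega(1)})$.*

*Proof.* The carrier of Lemma 8 has width $O(\log N)$, so its correlations can be computed exactly in polynomial time by clique-tree propagation. In Lemma 5, both $n_1$ and $1/g$ are then polynomial in $N$. Take $Q=N^C$ copies, with a constant $C$ so large that (5) holds and $\log n$ exceeds the width. This is a polynomial-time reduction from maximum cut with $n=N^{\Theta(1)}$, which proves both claims. □

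The three complexity theorems combine as follows.

**Corollary 1.** *Fix $\Delta\ge3$ and $0<\theta<1$. Consider the problem of finding a $2$-approximation for binary $(\Delta,\theta)$-models given with a clique tree of width at most $\log n$.*

*If $\theta>1/(\Delta-1)$, the problem is NP-hard. If $\theta<1/(\Delta-1)$ and ETH holds, its time complexity is*
$$\exp\exp\Theta\big(\sqrt{\log n\,\log\log n}\big),$$
*up to a polynomial in the input length, and it is neither NP-hard nor solvable in quasi-polynomial time.*

*Proof.* Apply Theorems 2, 3 and 4. The displayed time is $\exp(n^{o(1)})$, so NP-hardness would give a subexponential algorithm for satisfiability. A quasi-polynomial algorithm, applied to the instances of Theorem 3, would find a maximum cut in quasi-polynomial time. Both contradict ETH. □

## 8. Conclusion

For positive pairwise models of bounded degree, we have shown how the strength of the interactions controls the worst-case cost of approximate marginal MAP. In binary models of logarithmic width, summation and maximization are easy at every strength, yet their combination changes complexity at the tree uniqueness threshold. Under ETH, a doubly exponential dependence on the width is unavoidable above the threshold. Below it, factor-set propagation attains the optimal time up to the constant in the top exponent, without knowing $\Delta$ or $\theta$.

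The results are asymptotic, and we have run no experiments. The constants deteriorate near the threshold, and the critical case remains open. The hard instances need not be planar, so the threshold for planar models may lie elsewhere. It would also be interesting to find the corresponding threshold for factors over more than two variables.
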